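# Linear capacity for the replay of continuous-time movies through STDP and homeostatic plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

How long a stimulus can a recurrent network learn to replay on its own? We answer this question, up to a constant factor, for the combination of Spike Timing Dependent Plasticity (STDP) and homeostatic plasticity introduced by Galtier and Wainrib. A network of $n$ sigmoid neurons watches a slow periodic Gaussian movie, with one pixel per neuron. We prove that a movie of duration proportional to $n$ is stored, to any prescribed accuracy, as an exponentially stable limit cycle. The number of viewings and the radius of attraction do not depend on $n$, and the gain of the sigmoid is arbitrary. Among networks with bounded connectivity, this duration is optimal up to a constant.

## 1 Introduction

Spontaneous cortical activity resembles the activity evoked by stimuli, and the resemblance grows with development (Kenet et al., 2003; Berkes et al., 2011). A common explanation is that plasticity turns experienced trajectories into attractors. This explanation raises two questions: why should a learned trajectory be stable, and how long can it be?

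Galtier and Wainrib (2013) proposed a mechanism for such learning. They showed that, for slow inputs, STDP and a homeostatic term together perform a gradient descent on the distance between the vector field of the network and the velocity of the stimulus. They illustrated replay by simulating a short movie with one neuron per pixel. Their stability analysis concerns the weights. It does not show that the activity follows the movie once the input is removed.

In the field of machine learning, this gap is familiar. A network fitted along a target trajectory can be unstable when it runs freely (Jaeger and Haas, 2004; Sussillo and Abbott, 2009). The phenomenon has been studied by mean-field methods (Rivkind and Barak, 2017).

In the field of neuroscience, capacity is best understood for discrete patterns. Newman (1988) proved that a Hopfield network stores a number of fixed points proportional to $n$ if small errors are allowed. Correlated patterns can be stored by the pseudo-inverse rule (Personnaz et al., 1986), which local learning can reach (Diederich and Opper, 1987). For sequences in discrete time, see Düring et al. (1998), Murer and Loeliger (2020) and Chaudhry et al. (2023).

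In continuous time, the closest results we know rest on mean-field calculations or simulations. Gillett et al. (2020) compute the capacity of an asymmetric Hebbian rule for sequences of independent patterns. Aguettaz and Loeliger (2024) observe that spike trains can be stably memorized for a duration at least linear in the number of inputs per neuron. Clark et al. (2025) derive a mean-field theory for continuous attractors with Gaussian tuning curves and minimum-norm weights, a setting close to our section 3. Fournier et al. (2026) study limit cycles induced by Hebbian plasticity.

This letter proves a linear capacity for analog trajectories in continuous time. To our knowledge it is the first such proof for any plasticity rule. We use the online rule of Galtier and Wainrib unchanged, without hidden neurons, preprocessing or added noise. The main difficulty is that the learned dynamics has no evident energy function, and its linearization is not self-adjoint. We prove a spectral gap for it by splitting it along the Hermite expansion of the sigmoid.

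Section 2 describes the model and bounds the duration that a network can replay. Section 3 establishes stability for infinitely many neurons. Section 4 transfers this to finite networks and proves the main result, Theorem 7.

## 2 A learning rule for replay

### 2.1 Set-up

Vectors of $\mathbb R^n$ are measured per neuron: $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and $|x|^2=\langle x,x\rangle$. Matrices carry the operator norm. The network is

$$\dot v=-lv+WS(v)+u(t),\tag{1}$$

where $l\ge1$ and $S$ acts entrywise. We assume that $S$ is $C^2$, that $S'$ and $S''$ are bounded, and that

$$S(x)=\int \operatorname{erf}(\sigma x/\sqrt2)\,\mu(d\sigma)\tag{2}$$

for a probability measure $\mu$ on $(0,\infty)$. This includes $\tanh(\sigma x)$ for every gain $\sigma>0$, because the logistic law is a scale mixture of normal laws (Andrews and Mallows, 1974). The letters $C,c$ denote positive constants depending only on $S$.

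The movie has duration $\tau\ge2\pi$ and is repeated periodically. Its pixels $u_1,\dots,u_n$ are independent centered Gaussian processes on $\mathbb T=\mathbb R/\tau\mathbb Z$, with covariance

$$\sum_{j\in\mathbb Z}\rho(t+j\tau),\qquad \rho(t)=e^{-t^2/2}.$$

The unit of time is thus the correlation time, and the movie is slow when $l$ is large. With the convention $\hat z(\omega)=\int z(t)e^{-i\omega t}dt$, the spectrum is $s(\omega)=\sqrt{2\pi}\,e^{-\omega^2/2}$, for $\omega\in\frac{2\pi}{\tau}\mathbb Z$.

Let $g_a(t)=ae^{-at}\mathbf 1_{t\ge0}$. The neurons see the movie through their membrane filter, as $X=u*g_l$. This differs from $u$ by $O(1/l)$ in root mean square.

A periodic solution of (1) with no input *replays the movie with accuracy* $\varepsilon<1$ if there is a $C^1$ phase $\theta(t)$, increasing by $\tau$ over one period, such that

$$|v(t)-X(\theta(t))|\le\varepsilon,\qquad|\dot\theta(t)-1|\le\varepsilon\qquad\text{for all }t.\tag{3}$$

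### 2.2 The learning rule

The rule of Galtier and Wainrib (2013), with learning rate $\eta/n$, is

$$\frac n\eta\,\dot W_{ij}=\delta[\bar v_i,S(\bar v_j)]-\sum_kW_{ik}S(\bar v_k)S(\bar v_j),\tag{4}$$

where

$$\bar v=lv-(WS(v))*g_l,\qquad \delta[x,y]=\tfrac{\gamma+l}2\,x\,(y*g_\gamma)-\tfrac{\gamma-l}2\,(x*g_\gamma)\,y .$$

The first term of (4) is STDP with a window of width $1/\gamma$. The second is homeostatic. As those authors observed, convolving (1) with $g_l$ gives $\bar v=X$, whatever the weights are.

We start from $W=0$, with the movie already playing, so that all filtered signals are periodic. Plasticity acts during $P$ viewings. Then plasticity and input are both switched off. We write $T=\eta P$.

### 2.3 A limit on the duration

**Theorem 1.** *For every $l,\Lambda\ge1$ there is $\varepsilon>0$ with the following property. The probability that some matrix with $\|W\|\le\Lambda$ replays the movie with accuracy $\varepsilon$ is at most $C\Lambda^2n/\tau$.*

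*Proof.* By Chebyshev's inequality, outside an event of probability $C/(n\tau)$,

$$\int_{\mathbb T}|\dot X|^2\ge c\tau,\qquad\int_{\mathbb T}\big(|X|^2+|\dot X|^2+|\ddot X|^2\big)\le C\tau .$$

Suppose (3) holds. The derivative of $\langle\dot X(\theta(t)),v(t)\rangle$ integrates to zero over a period, so

$$-\oint\langle\ddot X(\theta),v\rangle\,d\theta=\oint\langle\dot X(\theta),-lv+WS(v)\rangle\,dt .$$

Replacing $v$ by $X(\theta)$ and $dt$ by $d\theta$ costs at most $C(l+\Lambda)\varepsilon\tau$. Put $\Gamma_{ij}=\int_{\mathbb T}\dot X_iS(X_j)$. For small $\varepsilon$ we obtain

$$c\tau\le\frac1n\sum_{i,j}W_{ij}\Gamma_{ij}\le\frac{\Lambda}{\sqrt n}\Big(\sum_{i,j}\Gamma_{ij}^2\Big)^{1/2}.$$

Periodicity gives $\Gamma_{ii}=0$. For $i\ne j$, conditionally on $X_j$, the variable $\Gamma_{ij}$ is centered with variance at most $C\tau$. Markov's inequality concludes. ∎

## 3 A network with infinitely many neurons

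### 3.1 Mathematical description

Let $\mathcal H=L^2(\mathbb T)$. It is convenient to write each pixel as a filtered rougher process:

$$X_i(\theta)=\langle G_i,\psi_\theta\rangle,\qquad\psi_\theta=\psi(\cdot-\theta),\qquad\hat\psi=\Big(\frac{(1+\omega^2)\,s}{1+\omega^2/l^2}\Big)^{1/2}.\tag{5}$$

Here the $G_i$ are independent stationary Gaussian processes with spectrum $(1+\omega^2)^{-1}$. We put $\psi'_\theta=\partial_\theta\psi_\theta$ and $R_i=S(X_i)$.

For a single pixel, define

$$k(t)=\mathbb E\,S(X_1(t))S(X_1(0)),\quad k^{(1)}(t)=\mathbb E\,S'(X_1(t))S'(X_1(0)),\quad k^{(2)}(t)=\mathbb E\,S(X_1(t))S''(X_1(0)).$$

Let $k_\theta=k(\cdot-\theta)$, and let $\mathcal K$ be convolution with $k$.

The response of the firing rates to a perturbation of frame $\theta$ is described by

$$\mathcal D_\theta z=\mathbb E\big[R_1\,S'(X_1(\theta))\,\langle G_1,z\rangle\big]\in\mathcal H .$$

This operator is conjugate to $\mathcal D_0$ by a translation. Gaussian integration by parts gives

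$$\mathcal D_0z=k^{(1)}m+m(0)\,k^{(2)},\qquad\hat m=q\hat z,\qquad q=\hat\psi/(1+\omega^2).\tag{6}$$

As section 4 will show, the learned weights are described by the Fourier multiplier $\mathcal B$ with symbol

$$b=\hat\psi\;\frac{1-i\omega/l}{1+\omega^2/\gamma^2}\;\frac{1-e^{-T\hat k}}{\hat k}.\tag{7}$$

We also need the coefficients $c_p$ of $S$ in the orthonormal Hermite basis. Only odd $p$ occur, and all sums over $p$ below are over odd $p\ge1$. We have $\operatorname{erf}(\sigma x/\sqrt2)=\mathbb E\operatorname{sign}(\sigma x+N)$ for a standard normal $N$. Hence $c_p$ is the coefficient of the sign function multiplied by

$$M_p=\int\Big(\frac{\sigma}{\sqrt{1+\sigma^2}}\Big)^p\mu(d\sigma).$$

The ratios $\beta_p=M_{p+2}/M_p$ lie in $(0,1)$ and are nondecreasing, by the Cauchy–Schwarz inequality. Explicitly,

$$f_p:=c_p^2=\frac2\pi\binom{p-1}{(p-1)/2}\frac{2^{1-p}}p\,M_p^2,\qquad\sqrt{(p+1)(p+2)}\;c_{p+2}=-p\beta_pc_p.\tag{8}$$

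On the real line, define

$$\mathcal Th=\frac{\sum_pp\,f_p\,\big(\rho^{p-1}m-\beta_p\,m(0)\,\rho^p\big)^{\wedge}}{\sum_pf_p\,\widehat{\rho^p}},\qquad\hat m=sh.\tag{9}$$

With $\Psi=\sqrt{(1+\omega^2)s}$, let $\mathcal A$ be the operator on $L^2(\mathbb R,d\omega/2\pi)$ given by $\mathcal A(\Psi h)=\Psi\,\mathcal Th$. We embed $\mathcal H$ isometrically in this space by viewing Fourier coefficients as step functions, with steps of length $2\pi/\tau$.

**Lemma 2.**

1. *We have $\|k\|_{L^1}\le C$ and $\|\mathcal B\|\le C$.*
2. *As $\gamma,T\to\infty$, $\|\mathcal Bk_\theta-\psi_\theta-\psi'_\theta/l\|\to0$, uniformly in $l,\tau,\theta$.*
3. *The operator $\mathcal B\mathcal D_0$ has an extension to $L^2(\mathbb R)$ that converges in norm to $\mathcal A$ as $l,\gamma,T,\tau\to\infty$.*
4. *The operator $\mathcal A$ is a compact perturbation of the multiplication by a function with values in $[0,1-c]$.*

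*Proof.* The covariance $\rho_X$ of $X_1$ satisfies $c\le\rho_X(0)\le C$, and $0\le\rho_X(t)\le Ce^{-|t|/2}$ for $|t|\le\tau/2$. Put $\bar k=(\mathbb ES'(X_1(0)))^2$. Hermite expansions give

$$|k|+|k^{(1)}-\bar k|+|k^{(2)}|\le C\rho_X .$$

Every power of $\rho_X$ has nonnegative Fourier coefficients. By (8), the third Hermite coefficient of a rescaled copy of $S$ never vanishes. Therefore

$$\hat k\ge c\,\widehat{\rho_X^3}\ge c\,(1+\omega^2)^{-3}e^{-\omega^2/6}\ge c\,e^{-\omega^2/5}.$$

For the middle inequality, keep the terms of the triple convolution in which two frequencies lie within distance 1 of $\omega/3$. It follows that $|b|\le Ce^{-\omega^2/25}$, which completes (1). Assertion (2) follows from (7), this lower bound and the decay of $\hat\psi$.

By (6), the operator $\mathcal B\mathcal D_0$ is the multiplication by $\bar k\,bq$ plus the operator with kernel

$$b(\omega)\,\Big[(k^{(1)}-\bar k)^{\wedge}(\omega-\omega')+\widehat{k^{(2)}}(\omega)\Big]\,q(\omega').$$

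Extend both parts as step functions. As $l,\tau\to\infty$, formula (8) gives the pointwise limits

$$k\to\sum_pf_p\rho^p,\qquad k^{(1)}\to\sum_ppf_p\rho^{p-1},\qquad k^{(2)}\to-\sum_pp\beta_pf_p\rho^p,\qquad\bar k\to f_1 .$$

By domination, the Fourier transforms of $k$, $k^{(1)}-\bar k$ and $k^{(2)}$ converge uniformly. The Gaussian bounds on $b$ and $q$ then make the multiplier converge uniformly and the kernel converge in $L^2(\mathbb R^2)$. This proves (3).

The limiting multiplier is $f_1s/\sum_pf_p\widehat{\rho^p}$. Since $\widehat{\rho^3}\ge s/\sqrt3$, we obtain (4). ∎

### 3.2 Mechanisms of stability

**Proposition 3.** *As $t\to\infty$, $e^{t(\mathcal A-I)}$ converges in norm to a projection $\Pi$ onto the line spanned by $\omega\Psi$.*

This line corresponds to a shift along the movie. The proposition says that all other perturbations decay.

By Lemma 2(4) and the analytic Fredholm theorem, the spectrum of $\mathcal A$ outside $[0,1-c]$ consists of isolated eigenvalues of finite multiplicity. It suffices to show that 1 is algebraically simple and that every other eigenvalue has real part less than 1. We work with $\mathcal T$, on functions satisfying $\int s|h|^2<\infty$. This operator preserves parity and maps real functions to real functions.

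#### 3.2.1 A decomposition into Gaussian averages

Let $\pi_p$ be the centered normal law of variance $p/(p+1)$, and let $\pi_\infty$ be the standard one. The measure $s\,\widehat{\rho^p}\,d\omega/2\pi$ equals $\sqrt{2\pi/(p+1)}\;\pi_p$. Define the inner product

$$(h,h')=\sum_pw_p\int h\,\overline{h'}\,d\pi_p,\qquad w_p\propto\frac{f_p}{\sqrt{p+1}},\qquad\sum_pw_p=1 .$$

Let $h_{p,j}$, $j\ge0$, be the coefficients of $h$ in the orthonormal Hermite basis of $\pi_p$. Write $a_p=\int h\,d\pi_p$, so that $a_p=h_{p,0}$ and $a_\infty=m(0)$.

For $p\ge3$, the function $s(\omega)\,\widehat{\rho^{p-1}}(\omega-\omega')\,s(\omega')$ is proportional to the density of a Gaussian pair with marginals $\pi_p$ and correlation $1/p$. Mehler's formula therefore turns (9) into

$$(\mathcal Th,h')=\sum_pw_p\Big\{\sum_{j\ge0}p^{1-j}h_{p,j}h'_{p,j}-p\beta_p\,a_\infty\,a'_p\Big\}$$

for real $h,h'$. The term $p=1$ is checked directly. The series converges because $\sum_ppf_p<\infty$. Setting $e_p=p(1-\beta_p)$, we get

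$$\big((I-\mathcal T)h,h'\big)=\sum_pw_p\Big\{\sum_{j\ge2}(1-p^{1-j})h_{p,j}h'_{p,j}+a'_p\big[(1-e_p)a_\infty-(p-1)(a_p-a_\infty)\big]\Big\}.\tag{10}$$

#### 3.2.2 Odd perturbations

For odd functions all the $a_p$ vanish. The form (10) is then symmetric and nonnegative, and its kernel consists of the multiples of $\omega$. So the eigenvalues of $\mathcal T$ on odd functions are real and at most 1. The eigenvalue 1 has the single eigenfunction $\omega$, and symmetry excludes a Jordan block.

#### 3.2.3 Two consequences of saturation

Put $w=\sum_{p\ge3}w_p$ and $\Theta=\sum_pw_p(1-e_p)$. We claim that

$$\Theta\ge2.9\,w,\qquad\sum_{p\ge3}w_p(e_p-e_1)^2\le5w.\tag{11}$$

By (8), $w_p\propto\kappa_pM_p^2$, where

$$\kappa_p=\binom{p-1}{(p-1)/2}\frac{2^{1-p}}{p\sqrt{p+1}} .$$

We have $\kappa_1=1/\sqrt2$, $\kappa_3=1/12$ and $\kappa_p\le p^{-2}$, and $p\kappa_p$ is decreasing. Consequently

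$$w_1(1-e_1)=w_1\beta_1\ge6\sqrt2\,w_3,\qquad w\le12\,(\pi^2/8-1)\,w_3\le2.81\,w_3 .$$

Moreover $(p+2)w_{p+2}\le p\beta_pw_p$, so a telescoping sum gives $\sum_{p\ge3}w_pe_p\le3w_3$. Hence $\Theta\ge w+(6\sqrt2-3)w_3\ge2.9\,w$.

Since $\beta_1\le\beta_p$, we have $-1\le e_p-e_1\le(p-1)(1-\beta_p)$. For $p\ge5$,

$$w_p(p-1)^2(1-\beta_p)^2\le12\,w_3\,(1-\beta_3)\,\frac{M_p^2-M_{p+2}^2}{M_3^2}.$$

Summing, and writing $\beta=\beta_3$,

$$\sum_{p\ge3}w_p(p-1)^2(1-\beta_p)^2\le w_3\big[4(1-\beta)^2+12\beta^2(1-\beta)\big]=4w_3\big[1-\beta(2-4\beta+3\beta^2)\big]\le4w .$$

Adding $w$ to cover the terms with $e_p<e_1$ proves (11).

#### 3.2.4 Even perturbations

Let $h$ be real and even, and put $a=(h,1)=\sum_pw_pa_p$. For $p\ge3$ let $U_p=(1-1/p)\operatorname{Var}_{\pi_p}h$, and define $x\ge0$ by $wx^2=\sum_{p\ge3}w_pU_p$.

We first compare the means of $h$. If two centered normal laws have variance ratio $1+y$, with $|y|\le1/2$, their $\chi^2$ divergence is $(1-y^2)^{-1/2}-1\le0.64\,y^2$. Relative to $\pi_p$, the law $\pi_\infty$ has $y=1/p$, and every $\pi_{p'}$ has $|y|\le(p-1)/2p$. The Cauchy–Schwarz inequality gives, for each $p\ge3$,

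$$(p-1)|a_p-a_\infty|\le0.8\sqrt{U_p},\qquad|a_p-a|\le0.4\sqrt{U_p},\qquad|a-a_\infty|\le\frac{0.4\,(p+1)}{\sqrt{p(p-1)}}\sqrt{U_p}.\tag{12}$$

In particular $a=a_\infty+d_1$, with $|d_1|\le0.66\,x$.

Apply (10) with $h'=h-a$. Because $\sum_pw_p(a_p-a)=0$, we may replace $1-e_p$ by $e_1-e_p$, and the term $p=1$ disappears. By (11) and (12),

$$\frac1w\big((I-\mathcal T)h,h-a\big)\ge x^2-0.32\,x^2-0.4\sqrt5\,|a_\infty|x\ge0.68\,x^2-0.9\,|a_\infty|x .$$

Next apply (10) with $h'=1$. This gives

$$\big((I-\mathcal T)h,1\big)=\Theta\,(a_\infty+d_2),\qquad|d_2|\le0.8\,wx/\Theta\le0.28\,x .$$

These two estimates combine in the inner product

$$[h,h']=(h-a,h'-a')+\frac w\Theta\,a\,\overline{a'},$$

for which

$$\frac1w\big[(I-\mathcal T)h,h\big]\ge0.68\,x^2-0.9\,|a_\infty|x+(a_\infty+d_1)(a_\infty+d_2).$$

The right side is affine in each of $d_1,d_2$, so it is smallest at their extreme values. According to whether their signs agree or not, it is at least

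$$a_\infty^2-1.84\,|a_\infty|x+0.8648\,x^2\qquad\text{or}\qquad a_\infty^2-1.28\,|a_\infty|x+0.4952\,x^2 .$$

Both forms are positive definite, since $0.92^2=0.8464$ and $0.64^2=0.4096$. Also $x=a_\infty=0$ forces $h=0$. Thus $[(I-\mathcal T)h,h]>0$ for every real even $h\ne0$.

Applying this to the real and imaginary parts of an even eigenfunction shows that its eigenvalue has real part less than 1. Proposition 3 is proved. ∎

## 4 Link between the finite and the infinite network

From now on $\tau\le\alpha n$, with $\alpha\le1$. A family $Z_1,\dots,Z_n$ in $\mathcal H$ defines an operator $\mathbf Z:z\mapsto(\langle Z_i,z\rangle)_i$, whose adjoint is $\mathbf Z^*\xi=\frac1n\sum_i\xi_iZ_i$. For instance $X(\theta)=\mathbf G\psi_\theta$. We write $D_v=\operatorname{diag}S'(v)$.

### 4.1 Three technical results

#### 4.1.1 Population averages are accurate on all frames at once

**Lemma 4.** *Let $Z_i$ be the image of $G_i$ under a fixed $C$-Lipschitz map into a Hilbert space. Suppose that $\mathbb EZ_i=0$ and $\mathbb E\|Z_i\|^2\le Cd$, with $1\le d\le n$. Let $\phi$ be $C$-Lipschitz and bounded by $C$. With probability at least $1-2e^{-d}$, for all $J\subset\{1,\dots,n\}$ and all $y,y',y''$ in the unit ball,*

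$$\frac1n\sum_{i\in J}\langle Z_i,y\rangle^2\le C\Big(\frac dn+\sqrt{\frac{\#J}n}\Big),\tag{13}$$

$$\Big|\frac1n\sum_i(V_i-\mathbb EV_i)\Big|\le C\Big(\frac dn\Big)^{1/6},\qquad V_i=\langle Z_i,y\rangle\langle Z_i,y'\rangle\,\phi(\langle Z_i,y''\rangle).\tag{14}$$

*Proof.* We separate large and small terms, as in Adamczak et al. (2010). The standard concentration inequalities used here are in Boucheron et al. (2013).

If $\sum_{i\in J}x_i^2=1$, then $\|\sum_{i\in J}x_iZ_i\|$ has mean at most $C\sqrt d$. It is a $C$-Lipschitz function of $(G_1,\dots,G_n)$, whose covariance has norm at most 1. Apply Gaussian concentration. Take a union bound over $j=\#J$, over the at most $(en/j)^j$ sets $J$, and over $1/2$-nets of $5^j$ points. With probability at least $1-e^{-d}$,

$$\sum_{i\in J}\langle Z_i,y\rangle^2\le C\big(d+j\log(en/j)\big)$$

for all $J$ and $y$. This implies (13).

Now clip the first two factors of $V_i$ at $\pm M$, where $M\ge1$. By (13), at most $Cn/M^2$ indices are affected, and the average changes by at most $C(d/n+1/M)$. The expectation changes by at most $C/M$, because the factors are subgaussian.

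The clipped product is bounded by $CM^2$ and is $CM^2$-Lipschitz in its three linear arguments. The vector contraction inequality (Maurer, 2016) bounds the Rademacher average of such a class by $\sqrt2$ times its Lipschitz constant times the sum of the Rademacher averages of its arguments. After symmetrization, the expected supremum of the deviation is thus at most

$$CM^2\,\mathbb E\Big\|\frac1n\sum_i\pm Z_i\Big\|\le CM^2\sqrt{d/n}.$$

The bounded differences inequality gives a bound of the same order with probability at least $1-e^{-d}$. Choose $M=(n/d)^{1/6}$. ∎

Apply the lemma to $Z_i=(G_i,R_i)$ with $d=\sqrt{\tau n}$. Take for $\phi$ rescaled versions of $1$, $S'$ and $S(x)/x$, and take $y''$ proportional to $(\psi_\theta,0)$. We obtain $\|\mathbf G\|+\|\mathbf R\|\le C$ and, for all $\theta$,

$$\|\mathbf R^*\mathbf R-\mathcal K\|+\|\mathbf R^*R(\theta)-k_\theta\|+\|\mathbf R^*D_{X(\theta)}\mathbf G-\mathcal D_\theta\|+\|\mathbf G^*\mathbf G-\mathbb E\,\mathbf G^*\mathbf G\|\le C\alpha^{1/12}.\tag{15}$$

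If $|v-X(\theta)|\le\zeta\le1$, then all but $\zeta n$ coordinates differ by at most $\sqrt\zeta$. So (13) gives

$$\|\mathbf R^*(D_v-D_{X(\theta)})\|\le C(\zeta^{1/4}+\alpha^{1/4}).\tag{16}$$

For large $l,\tau$ we have $\rho_X(0)-\rho_X(t)\ge c\min(1,t^2)$ on $|t|\le\tau/2$. For small $\alpha$, the last term of (15) then yields

$$|\dot X(\theta)|+|\ddot X(\theta)|\le C,\qquad|X(\theta)-X(\theta')|\ge c\min\big(1,\operatorname{dist}_{\mathbb T}(\theta,\theta')\big).\tag{17}$$

In particular, the phase $\vartheta(v)$ of the frame nearest to $v$ is a smooth function of $v$ in a tube of radius $c$ around the movie.

Let $\tilde R_i=R_i*g_\gamma$. We also apply Lemma 4 to the restriction of $(R_i,\tilde R_i)$ to every dyadic subinterval of $[0,\tau]$ of length $L\ge1$, with $d=\sqrt{Ln}$ and $\phi=1$. All these estimates hold together on an event $\mathcal E$ of probability at least $1-Cne^{-\sqrt n}$. The rest of the argument is deterministic and takes place on $\mathcal E$.

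#### 4.1.2 Temporal averaging holds uniformly in the size of the network

The period is of order $n$, so classical averaging does not give a number of viewings independent of $n$. We use a direct estimate.

**Lemma 5.** *If $\eta\le c$, the weights produced by (4) after $P$ viewings satisfy*

$$\|W/l-\mathbf G\mathcal B\mathbf R^*\|\le C_{l,\gamma,T}\,(\eta+\alpha^{1/12}).$$

*Proof.* Let $\mathcal V$ and $\tilde{\mathcal V}$ be the operators on $L^2[0,\tau]$ with kernels

$$\mathbf 1_{t<t'}\langle R(t),R(t')\rangle\qquad\text{and}\qquad\mathbf 1_{t<t'}\langle\tilde R(t),R(t')\rangle .$$

We first show that their norms are at most $C$. Their expectations have norm at most $\|k\|_{L^1}$, by Schur's test.

For the centered parts, decompose $\{t<t'\}$ into the products of the left and right halves of dyadic intervals. Stop at intervals of length in $[1,2)$. The intervals of a given length $L$ produce a block diagonal operator, whose norm is at most $C(L/n)^{1/12}$ by (14). These bounds form a geometric series. On the remaining small triangles the kernel is bounded by 2, so they contribute at most 4.

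Consider now one viewing. Put $\tilde X=X*g_\gamma$ and $a_\pm=(\gamma\pm l)/2$. Given $\xi\in\mathbb R^n$, solve the backward equation

$$\xi(t)=\xi-\eta\int_t^\tau R(t')\,\langle R(t'),\xi(t')\rangle\,dt' .$$

The functions $y(t)=\langle R(t),\xi(t)\rangle$ and $\tilde y(t)=\langle\tilde R(t),\xi(t)\rangle$ satisfy

$$y=\mathbf R^*\xi-\eta\mathcal Vy,\qquad\tilde y=\tilde{\mathbf R}^*\xi-\eta\tilde{\mathcal V}y .$$

When we differentiate $W(t)\xi(t)$, the homeostatic term cancels. Hence

$$W(\tau)\xi=W(0)(\xi-\eta\mathbf Ry)+\eta\,(a_+\mathbf X\tilde y-a_-\tilde{\mathbf X}y).$$

As computed by Galtier and Wainrib, $a_+\mathbf X\tilde{\mathbf R}^*-a_-\tilde{\mathbf X}\mathbf R^*=\mathbf Y\mathbf R^*$, where

$$\hat Y_i=\Big(\frac{a_+\gamma}{\gamma-i\omega}-\frac{a_-\gamma}{\gamma+i\omega}\Big)\hat X_i=\frac{l+i\omega}{1+\omega^2/\gamma^2}\,\hat X_i .$$

Therefore, in operator norm,

$$W(\tau)=W(0)+\eta\big(\mathbf Y\mathbf R^*-W(0)\mathbf R\mathbf R^*\big)+O\big(\eta^2(\gamma+l+\|W(0)\|)\big).$$

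This is an Euler step for a linear equation with bounded coefficients. After $P=T/\eta$ steps, $W$ is within $C_{l,\gamma,T}\,\eta$ of its solution

$$\mathbf Y\Big(\int_0^Te^{-t\mathbf R^*\mathbf R}\,dt\Big)\mathbf R^* .$$

By (15), replacing $\mathbf R^*\mathbf R$ by $\mathcal K$ costs at most $ClT^2\alpha^{1/12}$. By (5) and (7), the result is $l\,\mathbf G\mathcal B\mathbf R^*$. ∎

#### 4.1.3 The learned flow turns perturbations into time shifts

Let $F(v)=-v+WS(v)/l$, and let $\Phi_t$ be its flow. The spontaneous activity is $v(t)=\Phi_{lt}(v(0))$.

**Lemma 6.** *There are positive numbers $t_0,r,L_0,\nu_0$, depending only on $S$, with the following property. Suppose that $l,\gamma,T,\tau\ge L_0$, that $\alpha,\nu\le\nu_0$, and that*

$$\|W/l-\mathbf G\mathcal B\mathbf R^*\|\le\nu,\qquad|lF(X(\theta))-\dot X(\theta)|\le\nu\quad\text{for all }\theta.\tag{18}$$

*Then there are linear forms $\lambda_\theta$, of norm at most $C$, such that*

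$$|D\Phi_{t_0}(v)\,\xi-\lambda_\theta(\xi)\,\dot X(\theta)|\le\tfrac14|\xi|\qquad\text{whenever }|v-X(\theta)|\le r .$$

*Proof.* Put $Q=\mathcal B\mathbf R^*D_{X(\theta)}$, and for an operator $A$ let $\mathcal I_t(A)=\int_0^te^{t'-t}e^{t'(A-I)}dt'$. Expanding the exponential gives

$$e^{t(\mathbf GQ-I)}=e^{-t}I+\mathbf G\,\mathcal I_t(Q\mathbf G)\,Q .$$

Given $\kappa>0$, Proposition 3 provides $t_0$ such that $e^{-t_0}+\|\mathcal I_{t_0}(\mathcal A)-\Pi\|\le\kappa$.

By (15), $Q\mathbf G$ is close to $\mathcal B\mathcal D_\theta$. Up to a translation, this operator converges to $\mathcal A$ by Lemma 2(3), and the Fourier transform of $\psi'_\theta$ converges to $-i\omega\Psi$. So, for large $L_0$ and small $\nu_0$, the operator $\mathcal I_{t_0}(Q\mathbf G)$ is within $2\kappa$ of a map $z\mapsto\lambda(z)\psi'_\theta$ with $\|\lambda\|\le C$.

Set $\lambda_\theta=\lambda\circ Q$. Since $\mathbf G\psi'_\theta=\dot X(\theta)$, the matrix $e^{t_0(\mathbf GQ-I)}$ is within $C\kappa$ of $\xi\mapsto\lambda_\theta(\xi)\dot X(\theta)$. Here $C$ does not depend on $\kappa$, and we fix $\kappa$ so that $C\kappa\le1/8$.

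By (18), $\|DF\|\le C$ and $|F(X(\theta))|\le C/l$. For $t\le t_0$, the point $\Phi_t(v)$ thus stays within $Ce^{Ct_0}(r+1/l)$ of $X(\theta)$. By (16) and (18), we can make $DF(\Phi_t(v))$ as close as we wish to $\mathbf GQ-I$, by decreasing $r,\nu_0$ and increasing $L_0$. Gronwall's lemma then puts $D\Phi_{t_0}(v)$ within $1/8$ of $e^{t_0(\mathbf GQ-I)}$. ∎

### 4.2 Main result

**Theorem 7.** *There are $r>0$ and $L_0$, depending only on $S$, with the following property. Fix $l\ge L_0$ and $\varepsilon\in(0,1)$. For all sufficiently large $\gamma$ and $T$, there are $\alpha>0$ and $P_0$, independent of $n$ and $\tau$, such that the following holds.*

*Show a movie of duration*

$$L_0\le\tau\le\alpha n$$

*for $P\ge P_0$ viewings under rule (4), with $\eta=T/P$. Then, with probability at least $1-Cne^{-\sqrt n}$:*

1. *the learned weights satisfy $\|W\|\le Cl$;*
2. *the network without input has an exponentially orbitally stable periodic solution that replays the movie with accuracy $\varepsilon$;*
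3. *this orbit attracts every initial state within distance $r$ of any frame $X(\theta)$.*

Together with Theorem 1, this shows that, at fixed small $\varepsilon$, the longest movie that can be replayed with weights of this size has duration of order $n$.

*Proof.* Let $\nu\le\nu_0$ be a sufficiently small multiple of $\varepsilon$. We first check (18). We have $X(\theta)+\dot X(\theta)/l=\mathbf G(\psi_\theta+\psi'_\theta/l)$. By (15),

$$|F(X(\theta))-\dot X(\theta)/l|\le\|W/l-\mathbf G\mathcal B\mathbf R^*\|+C\alpha^{1/12}+C\,\|\mathcal Bk_\theta-\psi_\theta-\psi'_\theta/l\| .$$

By Lemma 2(2), the last term is at most $\nu/2l$ for large $\gamma,T$. By Lemma 5, the sum of the first two is at most $\nu/2l$ for small $\alpha$ and large $P$. This gives (18) and assertion (1).

Let $d(v)$ be the distance from $v$ to the curve $X(\mathbb T)$. Suppose that $v=X(\theta)+\xi$, with $|\xi|=d(v)\le r$, and put $\lambda=\lambda_\theta(\xi)$. By (18) and Gronwall's lemma, $\Phi_{t_0}(X(\theta))$ is within $C\nu/l$ of $X(\theta+t_0/l)$. Integrating Lemma 6 along the segment from $X(\theta)$ to $v$ gives

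$$|\Phi_{t_0}(v)-X(\theta+t_0/l)-\lambda\dot X(\theta)|\le\tfrac14|\xi|+C\nu/l .$$

By (17), the point $X(\theta+t_0/l)+\lambda\dot X(\theta)$ is within $C|\xi|(r+1/l)$ of $X(\theta+t_0/l+\lambda)$. After decreasing $r$ and increasing $L_0$, we get

$$d(\Phi_{t_0}(v))\le\tfrac12d(v)+C\nu/l .$$

For small $\nu$ this can be iterated. Gronwall's lemma covers the intermediate times. Thus, whenever $d(v(0))\le r$,

$$d(v(t))\le C_*\big(e^{-clt}\,d(v(0))+\nu/l\big)\qquad\text{for all }t\ge0,\tag{19}$$

where $C_*$ depends only on $S$.

Wherever $d(v)\le C\nu/l$, inequality (18) gives

$$|lF(v)-\dot X(\vartheta(v))|\le C\nu.\tag{20}$$

At such points the phase advances at speed

$$\frac d{dt}\vartheta(v(t))=\frac{\langle lF(v),\dot X(\vartheta)\rangle}{|\dot X(\vartheta)|^2-\langle v-X(\vartheta),\ddot X(\vartheta)\rangle}=1+O(\nu).$$

So every trajectory starting within distance $r$ of the movie satisfies (3) after a transient. It remains to show that these trajectories converge to a single stable cycle.

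### 4.3 Stability

We use contraction transverse to the flow, an idea going back to Borg (1960). Let

$$\Sigma=\{v:\ \vartheta(v)=0,\ d(v)\le2C_*\nu/l\}.$$

This is a closed ball in a hyperplane orthogonal to $\dot X(0)$. By (19), a trajectory starting in $\Sigma$ satisfies (20) at all times. It returns to phase 0 after a time at least $\tau/2$. If $L_0$ is large, (19) places the return point in $\Sigma$. This defines a $C^1$ return map $\mathcal P:\Sigma\to\Sigma$.

Along such a trajectory, let $N_v(\xi)$ be the distance from $\xi$ to the line $\mathbb RF(v)$. We claim that

$$N_{\Phi_{t_0}(v)}\big(D\Phi_{t_0}(v)\,\xi\big)\le\tfrac12N_v(\xi).$$

Since $D\Phi_{t_0}(v)F(v)=F(\Phi_{t_0}(v))$, we may assume that $\xi\perp F(v)$. By Lemma 6, (17) and (20), the left side is then at most

$$\tfrac14|\xi|+C|\xi|\,\big|\dot X(\vartheta(v))-lF(\Phi_{t_0}(v))\big|\le\big(\tfrac14+C\nu+C/l\big)|\xi| .$$

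This proves the claim for small $\nu$ and large $L_0$.

For $v\in\Sigma$ and $\xi$ tangent to $\Sigma$, inequality (20) gives $N_v(\xi)\ge|\xi|/2$. Iterating the claim over one lap therefore yields

$$\|D\mathcal P\|\le C\,2^{-l\tau/(2t_0)}<1$$

for large $L_0$. As $\Sigma$ is convex, $\mathcal P$ is a contraction. Its fixed point lies on an exponentially orbitally stable periodic solution, which satisfies (3).

Finally, by (19) and the estimate on the phase speed, every trajectory starting within distance $r$ of the movie eventually crosses $\Sigma$. It therefore converges to this orbit. Theorem 7 is proved. ∎

## 5 Discussion and conclusion

A movie with $n$ pixels and duration $\alpha n$ has of the order of $n^2$ degrees of freedom at fixed accuracy. The rule of Galtier and Wainrib stores it in $n^2$ synapses after a bounded number of viewings. Any frame serves as a cue. The error on the cue may be chosen with full knowledge of the weights, and may consist of bounded errors on a small fixed fraction of the pixels.

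The proof assigns a role to each mechanism. In (7), STDP supplies the factor $1-i\omega/l$, which compensates the leak and moves the activity forward. Homeostasis supplies the approximate inverse of $\hat k$. Without it, the recurrent drive would be blurred in time by the kernel $k$. Stability comes from the nonlinearity, since all the dissipation in section 3.2 is carried by the Hermite components of order at least three. For linear neurons the corresponding operator $\mathcal T$ would be the identity.

The result has several limits. The constant $\alpha$ is not computed, and the exact capacity remains open. Attraction is proved only near the movie. The admissible $\alpha$ depends on the amount of learning $T$, so the theorem does not cover the equilibrium weights reached as $T\to\infty$ at fixed load. The movie must also be slow compared with the membrane.

Finally, section 3 uses the Gaussian shape of the covariance $\rho$. Deciding which temporal spectra have the spectral gap of Proposition 3 is the natural next step towards knowing which environments this rule can learn to replay.
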